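# QVR: Minimax-Optimal Variance Reduction on Every Asynchronous Schedule in Non-Convex Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variance reduction lowers the sample complexity of non-convex learning from $\epsilon^{-4}$ to $\epsilon^{-3}$. Its value in wall-clock time is less well understood: even for workers with fixed speeds, the best known upper and lower bounds differ polynomially. We determine the minimax accuracy, up to universal constants, for *every* schedule of asynchronous computations. The answer is a maximum over partitions of the time axis, in which a piece containing $n$ complete computations has a cost growing as $\sqrt n$. The lower bound holds for all randomized algorithms. The upper bound is attained by a quota-driven variance reduction (QVR) algorithm, which evaluates each sample at three points if the schedule is known, and at logarithmically many points if it is not. As a special case, we close the gap left by Tovmasyan, Maranjyan and Richtárik (2026). When there are many workers and worker $i$ needs $\sqrt i$ seconds per gradient, the time improves from $\epsilon^{-5/2}$ to the optimal $\epsilon^{-2}$.

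## 1 Introduction

Large learning models are trained on many machines, and these machines seldom run in step. Some are slow, some are far from the server, and some leave and return. The number of gradients that an algorithm uses therefore says little about when it will finish.

For stochastic gradients with bounded variance, the best use of such a system is known. The server should collect one large batch from whichever workers respond, take a step, and repeat [14, 16]. When the noise also varies smoothly with the model, variance reduction needs far fewer samples [1, 6, 8], but two difficulties arise. First, it works through frequent small corrections, which slow workers cannot deliver on time. Second, the errors of these corrections accumulate, so the usefulness of a computation depends on what was computed before it. Tovmasyan et al. [13] gave upper and lower bounds for this setting and left open the polynomial gap between them.

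We study a more general question: *Given an arbitrary pattern of start and finish times, what accuracy can the best algorithm reach by a deadline?* Our contributions are the following.

- **A formula for every schedule.** We give the minimax accuracy with no logarithmic loss and no regularity condition on the schedule. The smoothness constants of the objective and of the noise enter separately.
- **An algorithm.** QVR corrects its gradient estimate on all dyadic time scales and waits only when some scale lacks samples. If it misses a deadline, its waiting pattern yields an instance on which no algorithm does substantially better.
- **Consequences.** We obtain the optimal time for arbitrary fixed worker speeds, and matching bounds for time-varying speeds. We also show that merely reordering the rounds of a schedule can change the exponent of the optimal rate.

Section 2 gives the model and prior work. Section 3 presents the algorithm and its analysis, Section 4 works out two examples, and Section 5 concludes. Full proofs are in the appendix.

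## 2 Preliminaries and Related Work

### 2.1 Stochastic Optimization on a Schedule

We seek a point where the gradient of $F:\mathbb R^d\to\mathbb R$ is small. All workers use the same oracle $g(x;\zeta)=\nabla F(x)+\xi(x;\zeta)$, where $\zeta$ is a random sample.

**Assumption 1.** For given $\Delta,L,\sigma>0$ and $\delta\in(0,\infty]$:

- (a) $F(0)-\inf F\le\Delta$, and $\nabla F$ is $L$-Lipschitz;
- (b) $\mathbb E\,\xi(x;\zeta)=0$ and $\mathbb E\|\xi(x;\zeta)\|^2\le\sigma^2$ for all $x$;
- (c) $\mathbb E\|\xi(x;\zeta)-\xi(y;\zeta)\|^2\le\delta^2\|x-y\|^2$ for all $x\ne y$.

The case $\delta=\infty$ is the bounded-variance setting. Mean-squared smoothness is the condition $\mathbb E\|g(x;\zeta)-g(y;\zeta)\|^2\le\bar L^2\|x-y\|^2$. It implies both Lipschitz conditions with $L=\delta=\bar L$, and follows from them with $L=\delta=\bar L/\sqrt2$.

**Definition 1 (Schedule).** A schedule $S$ is a fixed family of *jobs* $[s_i,e_i]$ with $0\le s_i<e_i\le\infty$. Only finitely many jobs start in any bounded interval. At time $s_i$ the algorithm submits at most $K$ points, chosen using its own randomness and the answers received up to and including time $s_i$. At time $e_i$ it receives $g(\cdot\,;\zeta_i)$ at those points. The samples $\zeta_i$ are i.i.d. We write
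$$N(a,b)=\#\{i: a\le s_i,\ e_i\le b\}.$$

This combines the $K$-point oracle of [1] with a dependency structure as in [18]. It covers arbitrary delay sequences, outages and changing numbers of workers.

**Definition 2 (Minimax Accuracy).** For a deadline $T>0$, let
$$\mathcal R_K(S,T)=\sup_d\ \inf_{\text{algorithm}}\ \sup_{(F,g)}\ \mathbb E\|\nabla F(\hat x)\|^2 .$$
Here $\hat x$ is output at time $T$, the algorithm may be randomized and may know $S$, and $(F,g)$ satisfies Assumption 1.

**Definition 3 (Partition Rate).** For a partition $0=t_0<\dots<t_m=T$, let $n_k=N(t_{k-1},t_k)$ and
$$\mathrm{load}=\max_{k}n_k,\qquad \mathrm{cost}=\frac mL+\frac1\delta\sum_{k=2}^m\sqrt{n_k}.$$
With the convention $\sigma^2/0=\infty$, define
$$\mathcal E(S,T)=\max_{\text{partitions}}\ \min\Big\{\frac{\sigma^2}{\mathrm{load}},\ \frac{\Delta}{\mathrm{cost}}\Big\}.\tag{1}$$

A job that straddles a cut is counted in no piece. To read (1), think of an adversary who hides one new descent direction during each piece. Hiding a slope of size $\epsilon$ from $n$ samples requires variance of order $n\epsilon^2$. Switching on the slope and its noise uses about $\epsilon^2(1/L+\sqrt n/\delta)$ of the budget $\Delta$. In the first piece the noise is present from the start, so its square-root term is absent.

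### 2.2 Related Work

**1) Variance reduction.** SARAH [12], SPIDER [8] and STORM [6] estimate gradients through differences evaluated on a common sample. The resulting $\epsilon^{-3}$ sample complexity is optimal [1]. Nested reference points appear in SNVRG [19], and the use of different sample sizes for the terms of a telescoping sum is the principle of multilevel Monte Carlo [9]. We telescope linear extrapolations. Their errors are summed by a square-function inequality of classical Littlewood–Paley type (compare [7]), which avoids a logarithmic loss.

**2) Asynchronous optimization.** Guarantees under arbitrary delays have been stated in terms of the average delay, the number of workers or delay quantiles [2, 5, 10, 11]. Under bounded variance, optimal times are known for fixed speeds [16] and time-varying speeds [14]. Our quotas extend the batch-collection rule of [16]. Freya PAGE [17] treats finite sums.

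The closest work is Rennala MVR [13]. Suppose worker $i$ needs $h_i$ seconds per gradient, and let
$$\theta(n)=\min\Big\{t:\sum\nolimits_i\lfloor t/h_i\rfloor\ge n\Big\}.$$
For sorted $h_i$, this is within a factor of two of the quantity $\min_m(n+m)/\sum_{i\le m}h_i^{-1}$ used there. For $\epsilon<\sigma$ and small $\epsilon^2/(\bar L\Delta)$, the time bounds of [13] for reaching $\mathbb E\|\nabla F\|^2\le\epsilon^2$ are
$$O\Big(\Big(\frac{\bar L\Delta}{\epsilon^2}+\frac\sigma\epsilon\Big)\theta\Big(\frac\sigma\epsilon\Big)+\theta\Big(\frac{\sigma^2}{\epsilon^2}\Big)\Big)
\quad\text{and}\quad
\Omega\Big(\Big(\frac{\bar L\Delta}{\sigma\epsilon}+1\Big)\theta\Big(\frac{\sigma^2}{\epsilon^2}\Big)\Big).\tag{2}$$
The lower bound is for zero-respecting algorithms. That paper also extends its algorithm's analysis to time-varying speeds.

**3) Lower-bound techniques.** We use the chain constructions, random rotations and radial truncation of [1, 4]. A chain that advances only after several coordinates are found appears in [15], for a different purpose. Our chain has links of unequal lengths and noise levels, fitted to the schedule. The relation between our two bounds is analogous to the duality between covers and measures in Frostman's lemma [3].

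## 3 A Quota-Driven Variance Reduction Algorithm

### 3.1 The QVR Algorithm

A *level-$j$ block* is a set of iterations $\{q2^j,\dots,(q+1)2^j-1\}$. For $k\ge0$, the last level-$j$ block ending at or before $k$ begins at the *anchor*
$$a_j=a_j(k)=2^j\big(\lfloor (k+1)/2^j\rfloor-1\big),$$
which may be negative. Directly from this formula,
$$a_0=k,\qquad 0\le k-a_j<2^{j+1},\qquad a_j-a_{j+1}\in\{2^j,2^{j+1}\}.\tag{3}$$
Also, $a_j$ determines $a_{j+1}$ and $a_{j+2}$.

For a vector sequence $y=(y_i)_{i\in\mathbb Z}$, define the slope and the extrapolation
$$D_jy(k)=\frac{y_{a_j}-y_{a_{j+1}}}{a_j-a_{j+1}},\qquad P_jy(k)=y_{a_j}+(k-a_j)D_jy(k).$$
We have $P_0y(k)=y_k$. The lines defining $P_j$ and $P_{j+1}$ meet at $a_{j+1}$, so for every $J\ge0$,
$$y_k=P_Jy(k)+\sum_{j<J}(k-a_{j+1})\,(D_j-D_{j+1})y(k).\tag{4}$$
We apply (4) to $y_i=\nabla F(x_i)$, where $x_i=0$ for $i\le0$. The level-$j$ term involves only iterates that are about $2^j$ steps old. Slow workers can therefore estimate it while the algorithm keeps moving.

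Given a target $\epsilon$, set
$$\beta=\frac{50\sigma^2}{\epsilon^2},\qquad \kappa=\frac{6400\,\delta^2}{L^2},\qquad J=\min\{j\ge0:\kappa4^j\ge\beta\},\qquad M=\Big\lceil\frac{8L\Delta}{\epsilon^2}\Big\rceil .$$
Each block of nonnegative iterations at a level $j\le J$ has a *task*. The task's *quota* is $b_j=\lceil\min\{\kappa4^j,\beta\}\rceil$ samples. Its *points* are $x_{a_j},x_{a_{j+1}},x_{a_{j+2}}$, where $a_j$ is the first index of the block.

The estimator $v_k$ is the right side of (4) with each term replaced by a sample average. For the level-$j$ term, we put $y_i=g(x_i;\zeta)$ and average over the samples of the level-$j$ task beginning at $a_j(k)$. Here $P_Jy(k)$ is the level-$J$ term. If $a_j(k)<0$, all points involved equal $x_0$. The term is then zero for $j<J$, and is estimated by an initial batch for $j=J$.

---

**Algorithm 1: Quota-Driven Variance Reduction (QVR).**

**Initialization:**

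1. If $\epsilon^2\ge2L\Delta$, return $0$. Otherwise give every job the point $x_0=0$ until $\lceil\beta\rceil$ answers have arrived. These form the initial batch. Enter iteration $0$.

**Main Loop:**

2. In iteration $k$, the *open* tasks are the $J+1$ tasks whose blocks contain $k$.
   - a) A starting job receives the points of all open tasks.
   - b) A returning job is credited to the lowest-level open task that was open when the job started and is still below quota. If there is none, the job is discarded.
   - c) Once every task whose block ends at $k$ has met its quota, set $x_{k+1}=x_k-v_k/(2L)$ and enter iteration $k+1$.
3. After $M$ iterations, return one of $x_0,\dots,x_{M-1}$ uniformly at random.

---

At any one instant, returns are handled one at a time, with any resulting step, before jobs start.

The crediting of jobs depends only on the schedule. If the schedule is known, the crediting can be computed in advance, and each job needs only the three points of its own task. In either case the server stores $O(J+1)$ vectors, since each level needs a constant number of anchors and running sums.

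### 3.2 Main Theoretical Results

Throughout, $c$ and $C$ denote positive universal constants.

**Theorem 1.** *For every schedule $S$, deadline $T$ and $K\ge3$,*
$$c\,\mathcal E(S,T)\ \le\ \mathcal R_K(S,T)\ \le\ 6500\,\mathcal E(S,T).$$
*The lower bound also holds for $K=1,2$.*

The schedule need not be known in advance.

**Theorem 2.** *Under Assumption 1, and without knowledge of $S$ or $T$:*

*(i) QVR uses at most $3(J+1)=O(\log(2+\sigma L/(\epsilon\delta)))$ points per job. If $\epsilon^2>6500\,\mathcal E(S,T)$, it stops by time $T$ with $\mathbb E\|\nabla F(\hat x)\|^2\le\epsilon^2$.*

*(ii) Let $L\le\delta<\infty$ and $\Lambda=\lceil\log_2(2+\sigma/\epsilon)\rceil$. A variant with five points per job has the same guarantee if $\epsilon^2>6500\sqrt{2\Lambda}\,\mathcal E(S,T)$.*

Next we let the algorithm choose when to start and abort jobs. As in [14], each of finitely many workers has a continuous nondecreasing cumulative work function $V_i(t)$, with $V_i(0)=0$. A worker runs one job at a time, and each gradient takes one unit of work. Let $S_\lambda$ be the schedule in which each worker runs consecutive jobs of $\lambda$ units.

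**Corollary 3.** *(i) For given $V_i$ and $K\ge 3$, the minimax accuracy at time $T$ lies between $c\,\mathcal E(S_{1/2},T)$ and $6500\,\mathcal E(S_3,T)$.*

*(ii) Let $V_i(t)=t/h_i$, $\epsilon^2\le cL\Delta$ and $B=\lfloor\sigma^2/\epsilon^2\rfloor$. The optimal time to reach $\mathbb E\|\nabla F(\hat x)\|^2\le\epsilon^2$ is*
$$\Theta\Big(\theta(B+1)+\frac{\Delta}{\epsilon^2}\max_{0\le n\le B}\frac{\theta(n+1)}{1/L+\sqrt n/\delta}\Big).\tag{5}$$
*Under mean-squared smoothness, it is*
$$\Theta\Big(\theta(B+1)+\frac{\bar L\Delta}{\epsilon^2}\max_{1\le n\le B+1}\frac{\theta(n)}{\sqrt n}\Big).\tag{6}$$

The bounds in (i) match up to a factor of six in speed and a constant in accuracy. The lower bound in (2) corresponds to the single choice $n=B+1$ in (6).

### 3.3 Proofs of the Theoretical Results

The analysis has four ingredients, proved in the appendix. The first shows that the changes of slope on all scales together are controlled by the increments of the sequence.

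**Lemma 1 (Square Function).** *Let $(y_i)_{i\in\mathbb Z}$ be a sequence in a Hilbert space with finitely many nonzero increments. Then*
$$\sum_{k\ge0}\sum_{j\ge0}\|(D_j-D_{j+1})y(k)\|^2\le800\sum_i\|y_{i+1}-y_i\|^2 .$$

Applied to the noise along the trajectory, this gives an error bound that does not grow with $J$.

**Lemma 2 (Estimation Error).** *On any schedule on which QVR completes $M$ iterations,*
$$\sum_{k<M}\mathbb E\|v_k-\nabla F(x_k)\|^2\le\frac{M\epsilon^2}2+\frac12\sum_{k<M}\mathbb E\|v_k\|^2 .$$

The next lemma links the running time to Definition 3.

**Lemma 3 (Waiting Certificate).** *If QVR has not stopped by time $T$, then some partition of $[0,T]$ has $\mathrm{load}\le50\sigma^2/\epsilon^2$ and $\mathrm{cost}\le6500\Delta/\epsilon^2$.*

Finally, we turn a partition into a hard instance. Take integers $n_1,\dots,n_m\ge0$ with maximum $n$, and lengths $r_k>0$ with $r_k/r_{k+1}\in[1/2,2]$. Put $N_k=2n_k+1$ and $p=\sum_kN_k$. Divide the coordinates of $x\in\mathbb R^p$ into *groups* $x^{(k)}=(x_{k,l})_{l\le N_k}$, and write $z_{k,l}=\sqrt{N_k}\,x_{k,l}/r_k$.

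A *stage-$k$ set* $A$ consists of all coordinates in groups $1,\dots,k-1$ and at most $n_k$ coordinates in group $k$. A point is *$A$-quiet* if $|z_{i,l}|\le1/2$ for all $(i,l)\notin A$.

**Lemma 4 (Nonuniform Chain).** *Let $\zeta=(\zeta^1,\dots,\zeta^m)$ be uniform on $\prod_k[N_k]$. There are a smooth $\Phi:\mathbb R^p\to\mathbb R$ with bounded gradient and a mean-zero vector field $\Xi(x;\zeta)$ with the following properties.*

*(a) $\Phi(0)-\inf\Phi\le2\sum_kr_k$, and $\nabla\Phi$ is $(C/\min_kr_k)$-Lipschitz. Also $\mathbb E\|\Xi\|^2\le Cn$, and $\Xi$ is Lipschitz in mean square with constant $C\max_{k\ge2}\sqrt{n_k}/r_k$.*

*(b) Let $A$ be a stage-$k$ set and $x$ be $A$-quiet. Then $\nabla\Phi(x)+\Xi(x;\zeta)$ is supported on $A\cup\{(k,\zeta^k)\}$. It is unchanged if all other coordinates of $x$ are set to zero.*

*(c) For such $x$, some group $i$ has more than $N_i/4$ coordinates with $z_{i,l}<1$ and $\partial_{i,l}\Phi(x)\le-N_i^{-1/2}$.*

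## 4 Examples

In both examples $\Delta=L=\delta=\sigma=1$.

**1) Workers with polynomial slowdowns.** Let $h_i=i^\alpha$ with $0\le\alpha\le1/2$, and suppose there are at least $B+1$ workers. Then $\theta(n)\asymp n^\alpha$ for $1\le n\le B+1$. Formulas (2) and (6) give the following orders of time.

| Lower bound of [13] | Optimal time (QVR) | Upper bound of [13] |
|---|---|---|
| $\epsilon^{-1-2\alpha}$ | $\epsilon^{-2}$ | $\epsilon^{-2-\alpha}$ |

For $0<\alpha<1/2$, both earlier bounds are polynomially loose.

**2) The order of the rounds matters.** Let $T$ be a power of two. Round $r=1,\dots,T$ occupies $[r-1,r]$ and has $4^{\nu(r)}$ parallel jobs, where $2^{\nu(r)}$ is the largest power of two dividing $r$.

Any $u$ consecutive integers include a multiple of a power of two exceeding $u/2$. Hence a piece of length $\ell$ with $n$ jobs satisfies $1+\sqrt n\ge\ell/2$. If the first piece has length at least $T/2$, the load is $\Omega(T^2)$. Otherwise the cost is at least $T/4$. Conversely, cutting through every round gives load $0$ and cost $T+1$. Thus $\mathcal E=\Theta(1/T)$. This is the rate of noiseless gradient descent, although half of the rounds have a single job.

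Now sort the same rounds by size. At most $T^{4/5}$ rounds have more than $T^{2/5}$ jobs, and we cut through each of them. The other rounds are consecutive and hold at most $T^{6/5}$ jobs. We divide these into $O(T^{2/5})$ pieces with at most $T^{4/5}$ jobs each. Load and cost are both $O(T^{4/5})$, so $\mathcal E=\Omega(T^{-4/5})$. No statistic that ignores the order of the rounds can therefore determine the optimal rate.

## 5 Conclusion

The partition rate (1) characterizes non-convex stochastic optimization on every asynchronous schedule, and QVR attains it. The results concern workers with a common data distribution and timing that does not depend on the samples. The lower bound uses high dimension and a general unbiased oracle, which need not be the gradient of a sample loss.

Two questions remain open. We do not know whether two points per sample suffice in Theorem 1. We also do not know whether the factor $\sqrt\Lambda$ in Theorem 2(ii) is necessary when the schedule is unknown and the number of points is constant.

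## References

[1] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.

[2] A. Attia, O. Gaash, T. Koren. Faster stochastic optimization with arbitrary delays via asynchronous mini-batching. arXiv preprint, 2024.

[3] C. Bishop, Y. Peres. *Fractals in Probability and Analysis*. Cambridge University Press, 2017.

[4] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.

[5] A. Cohen, A. Daniely, Y. Drori, T. Koren, M. Schain. Asynchronous stochastic optimization robust to arbitrary delays. *NeurIPS*, 2021.

[6] A. Cutkosky, F. Orabona. Momentum-based variance reduction in non-convex SGD. *NeurIPS*, 2019.

[7] J. Dorronsoro. A characterization of potential spaces. *Proc. Amer. Math. Soc.*, 1985.

[8] C. Fang, C. Li, Z. Lin, T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.

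[9] M. Giles. Multilevel Monte Carlo path simulation. *Oper. Res.*, 2008.

[10] A. Koloskova, S. Stich, M. Jaggi. Sharper convergence guarantees for asynchronous SGD for distributed and federated learning. *NeurIPS*, 2022.

[11] K. Mishchenko, F. Bach, M. Even, B. Woodworth. Asynchronous SGD beats minibatch SGD under arbitrary delays. *NeurIPS*, 2022.

[12] L. Nguyen, J. Liu, K. Scheinberg, M. Takáč. SARAH: A novel method for machine learning problems using stochastic recursive gradient. *ICML*, 2017.

[13] Z. Tovmasyan, A. Maranjyan, P. Richtárik. Rennala MVR: Improved time complexity for parallel stochastic optimization via momentum-based variance reduction. arXiv:2605.08871, 2026.

[14] A. Tyurin. Tight time complexities in parallel stochastic optimization with arbitrary computation dynamics. *ICLR*, 2025.

[15] A. Tyurin. Proving the limited scalability of centralized distributed optimization via a new lower bound construction. arXiv preprint, 2025.

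[16] A. Tyurin, P. Richtárik. Optimal time complexities of parallel stochastic optimization methods under a fixed computation model. *NeurIPS*, 2023.

[17] A. Tyurin, K. Gruntkowska, P. Richtárik. Freya PAGE: First optimal time complexity for large-scale nonconvex finite-sum optimization with heterogeneous asynchronous computations. *NeurIPS*, 2024.

[18] B. Woodworth, J. Wang, A. Smith, B. McMahan, N. Srebro. Graph oracle models, lower bounds, and gaps for parallel stochastic optimization. *NeurIPS*, 2018.

[19] D. Zhou, P. Xu, Q. Gu. Stochastic nested variance reduction for nonconvex optimization. *JMLR*, 2020.

## A Proof of Main Results

Let $\mathcal H$ be the Hilbert space of square-integrable vector functions of $\zeta$, with $\|u\|_{\mathcal H}^2=\mathbb E\|u(\zeta)\|^2$.

### A.1 Proof for Lemma 1

For $r\in\mathbb Z$, let $u_{j,r}=2^{-j}(y_{(r+1)2^j}-y_{r2^j})$ and $w_{j,r}=u_{j,2r+1}-u_{j,2r}$. Define
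$$E_j=2^j\sum_r\|u_{j,r}\|^2,\qquad H_j=2^j\sum_r\|w_{j,r}\|^2,\qquad A_j=2^j\sum_r\|u_{j,r+1}-u_{j,r}\|^2 .$$
Since $u_{j+1,r}=(u_{j,2r}+u_{j,2r+1})/2$, the parallelogram law gives $E_j-E_{j+1}=H_j/2$. Hence $\sum_jH_j\le2E_0$.

The even-indexed terms of $A_j$ sum to $H_j$. For the odd-indexed terms,
$$u_{j,2r+2}-u_{j,2r+1}=(u_{j+1,r+1}-u_{j+1,r})-\tfrac12(w_{j,r}+w_{j,r+1}).$$
Using $\|a+b\|^2\le\frac32\|a\|^2+3\|b\|^2$, we obtain $A_j\le4H_j+\frac34A_{j+1}$. The $A_j$ are summable, because $A_j\le4E_j\le2^{2-j}(\sum_i\|y_{i+1}-y_i\|)^2$. Summing the recursion gives $\sum_jA_j\le32E_0$.

Suppose $a_j(k)=q2^j$. By (3), both $D_jy(k)$ and $D_{j+1}y(k)$ are averages of some of $u_{j,q-6},\dots,u_{j,q-1}$. Therefore
$$\|(D_j-D_{j+1})y(k)\|^2\le5\sum_{r=q-6}^{q-2}\|u_{j,r+1}-u_{j,r}\|^2 .$$
Each $q$ arises for at most $2^j$ values of $k$, and each $r$ for five values of $q$. The sum over $k$ is thus at most $25A_j$. Summing over $j$ gives $800E_0$. ∎

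### A.2 Proof for Lemma 2

Given $S$, the crediting of jobs is deterministic. All iterates have finite second moments, by induction.

By (4), $v_k-\nabla F(x_k)$ is a sum of terms from distinct jobs. The term of job $i$ is a fixed linear combination of $\xi(\cdot\,;\zeta_i)$ at points submitted to that job. These points depend only on samples of jobs that started strictly earlier. Ordered by start time, the terms are therefore martingale differences, and their second moments add.

Let $y_i=\xi(x_i;\cdot)\in\mathcal H$ for $0\le i\le M$, extended by constants on both sides. By (3), $P_Jy(k)=(1+\lambda)y_{a_J}-\lambda y_{a_{J+1}}$ with $0\le\lambda<2$, so its norm is at most $5\sigma$. For $j<J$ we have $(k-a_{j+1})^2/b_j\le16/\kappa$. Thus
$$\mathbb E\|v_k-\nabla F(x_k)\|^2\le\frac{25\sigma^2}{\beta}+\frac{16}{\kappa}\sum_{j<J}\mathbb E\|(D_j-D_{j+1})y(k)\|_{\mathcal H}^2.\tag{7}$$
The first term equals $\epsilon^2/2$. If $\delta=\infty$, then $J=0$ and we are done. Otherwise $\|y_{i+1}-y_i\|_{\mathcal H}\le\delta\|v_i\|/(2L)$. Sum (7) over $k$ and apply Lemma 1 to each realization of the trajectory. The resulting coefficient of $\sum_k\mathbb E\|v_k\|^2$ is $16\cdot800\,\delta^2/(4\kappa L^2)=1/2$. ∎

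### A.3 Proof for Lemma 3

*Cutting an interval.* For any integer $b\ge0$, an interval $[s,t]$ containing $n$ jobs can be cut into at most $1+n/(b+1)$ pieces with at most $b$ jobs each. Indeed, if $n>b$, let $e$ be the first time with $N(s,e)\ge b+1$. Cut before $e$ but after the starts of all jobs counted in $N(s,e)$. The left piece has at most $b$ jobs and the right piece at most $n-b-1$. Repeat on the right piece.

*One unfinished task.* Let $\tau_a$ be the time at which iteration $a$ begins. Suppose that after all events at time $t$, QVR is in iteration $k$. Then some task with block $\{a,\dots,k\}$, of size $\ell=2^j$, is below quota.

Every job contained in $[\tau_a,t]$ was eligible for this task. It was therefore credited to this task or to the task of a sub-block. With $\mu=\min\{\kappa\ell^2,\beta\}$, it follows that
$$N(\tau_a,t)\le\sum_{i\le j}2^{j-i}b_i\le2\ell+\mu+\sum_{i<j}2^{j-i}\kappa4^i\le2\ell+5\mu .$$
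For the last step, if $j\ge1$ then $\kappa4^{j-1}<\beta$, so the final sum is at most $\kappa\ell^2\le4\mu$.

If $\mu\le\ell$, cut $[\tau_a,t]$ with $b=0$. This gives at most $8\ell$ pieces, each of cost $1/L$. If $\mu>\ell$, cut it with $b=\lfloor\mu\rfloor$. This gives at most eight pieces, each of cost at most $1/L+\sqrt\mu/\delta\le81\ell/L$. In both cases the total cost is at most $648\ell/L$, and each piece has at most $\beta$ jobs. If $t=\tau_a$, no piece is needed.

*Tracing back from the deadline.* Apply this construction at $t=T$. Then add a piece $[t',\tau_a]$, with $0<t'<\tau_a$, short enough to contain no job. Repeat from $t'$, at which time QVR is in an iteration before $a$ or in its initialization. In the latter case $N(0,t')<\beta$, and we finish with the first piece $[0,t']$, of cost $1/L$. If QVR is still initializing at $T$, the single piece $[0,T]$ suffices.

The blocks encountered are disjoint subsets of $\{0,\dots,M-1\}$. The total cost is therefore at most $(1+649M)/L$. Since $\epsilon^2<2L\Delta$, we have $M\le10L\Delta/\epsilon^2$, which proves the claim. ∎

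### A.4 Proof for Lemma 4

*The objective.* Fix smooth nondecreasing functions $\chi$ and $\varphi$ with bounded first and second derivatives, such that:

- $\chi=0$ on $(-\infty,1/2]$ and $\chi=1$ on $[3/4,\infty)$;
- $0\le\varphi\le2$, and $\varphi(z)=1+z$ for $|z|\le3/4$.

Let $\omega(z)=\int_0^{-z}\chi(s)\,ds\ge0$. Then $\omega'=0$ on $[-1/2,\infty)$, and $\varphi'-\omega'\ge1$ on $(-\infty,3/4]$.

For $\psi\in\{\chi,\varphi,\omega\}$, write $\bar\psi_k(x)=N_k^{-1}\sum_l\psi(z_{k,l})$. Define the gates $G_0=1$ and $G_k=\chi(\bar\chi_k)$, and set
$$\Phi=\sum_{k=1}^m r_k\,(\bar\omega_k-G_{k-1}\bar\varphi_k).$$
We have $\Phi(0)\le0$ and $\Phi\ge-2\sum_kr_k$. Direct differentiation shows that $\bar\psi_k$ and $G_k$ have gradient norm at most $C/r_k$ and Hessian norm at most $C/r_k^2$. Neighboring lengths are comparable, so the $k$th summand has bounded gradient and Hessian norm at most $C/r_k$. It depends only on groups $k-1$ and $k$. Summing even and odd $k$ separately proves the claims about $\Phi$ in (a).

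*The noise.* Define
$$\Xi_1=N_1^{-1/2}\sum_le_{1,l}-N_1^{1/2}e_{1,\zeta^1},\qquad \Xi_k=\nabla\big[r_kG_{k-1}q_k\big]\quad(k\ge2),$$
where the $e_{k,l}$ are coordinate vectors and $q_k=\bar\varphi_k-\varphi(z_{k,\zeta^k})$. These fields have mean zero and depend on independent components of $\zeta$. Fields with different indices are therefore orthogonal in $\mathcal H$. The field $\Xi_1$ is constant in $x$ and has squared norm $2n_1$. Also $\Xi_k=0$ when $n_k=0$. If $n=0$, set $\Xi=0$; otherwise continue as follows.

Let $k\ge2$ and $n_k\ge1$, so that $N_k\le3n_k$. Then $|q_k|\le2$ and $\|\nabla q_k\|\le C\sqrt{n_k}/r_k$. For two points $x,y$,
$$\mathbb E|z_{k,\zeta^k}(x)-z_{k,\zeta^k}(y)|^2=\|x^{(k)}-y^{(k)}\|^2/r_k^2 .$$
Hence $q_k$ and $\nabla q_k$ are Lipschitz in mean square, with constants $C/r_k$ and $C\sqrt{n_k}/r_k^2$. The product rule gives
$$\|\Xi_k(x)-\Xi_k(y)\|_{\mathcal H}\le\frac{C\sqrt{n_k}}{r_k}\big(\|x^{(k-1)}-y^{(k-1)}\|+\|x^{(k)}-y^{(k)}\|\big).\tag{8}$$
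Both $\chi(s)$ and $\chi'(s)$ are at most $C(s-1/2)_+$. Thus, for all $k\ge2$,
$$\|\Xi_k(x)\|_{\mathcal H}\le Cw_k(x),\qquad w_k:=\sqrt{n_k}\,(\bar\chi_{k-1}-1/2)_+\le\sqrt n .$$

To bound the total variance, we damp the earlier fields:
$$c_k=\Big(1-\Big(\frac1n\sum_{i>k}w_i^2\Big)^{1/2}\Big)_+,\qquad \Xi=\Xi_1+\sum_{k\ge2}c_k\Xi_k .$$
The set $I(x)=\{k\ge2:c_k(x)>0\}$ is a final segment of the indices. Considering its first element shows that $\sum_{k\in I(x)}w_k(x)^2\le2n$. Hence $\|\Xi(x)\|_{\mathcal H}^2\le Cn$.

Let $D=\max_{k\ge2}\sqrt{n_k}/r_k$, with $D=0$ if $m=1$. The vector $(w_k)_k$ is $CD$-Lipschitz, so each $c_k$ is $(CD/\sqrt n)$-Lipschitz. Given $x,y$, we may assume by symmetry that $I(y)\subseteq I(x)$. Then
$$\Xi(x)-\Xi(y)=\sum_{k\ge2}c_k(y)\big(\Xi_k(x)-\Xi_k(y)\big)+\sum_{k\in I(x)}\big(c_k(x)-c_k(y)\big)\Xi_k(x).$$
By orthogonality, (8) and the bound on $\sum_{I(x)}w_k^2$, each sum has $\mathcal H$-norm at most $CD\|x-y\|$. This proves (a).

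*Part (b).* At an $A$-quiet point, $\bar\chi_k\le n_k/N_k<1/2$ and $\bar\chi_i=0$ for $i>k$. So $G_i$ vanishes near $x$ for all $i\ge k$. For $i>k$, the gradient of the $i$th summand of $\Phi$ vanishes, as do $\Xi_i$ and $w_i$. In particular, $\Xi_k$ is undamped.

If $k\ge2$, the gradient of the $k$th summand plus $\Xi_k$ equals
$$\nabla\big[r_k\bar\omega_k-r_kG_{k-1}\varphi(z_{k,\zeta^k})\big],$$
and $\omega'(z_{k,l})=0$ outside $A$. If $k=1$, its $l$th coordinate is
$$N_1^{-1/2}\big(\omega'(z_{1,l})-\varphi'(z_{1,l})+1\big)-N_1^{1/2}\,\mathbf 1\{l=\zeta^1\},$$
and the first term vanishes outside $A$. At quiet points, all terms with index below $k$, including their damping factors, involve only groups $1,\dots,k-1$. Setting coordinates to zero preserves quietness, so (b) follows.

*Part (c).* Since $G_m(x)=0$, there is a least $i$ with $G_i(x)<1$. Then $G_{i-1}=1$ and $\bar\chi_i<3/4$. So more than $N_i/4$ coordinates have $z_{i,l}<3/4$. At each of them, the $i$th summand has partial derivative $(\omega'-\varphi')(z_{i,l})/\sqrt{N_i}\le-N_i^{-1/2}$. The next summand, if there is one, contributes $-r_{i+1}\bar\varphi_{i+1}\partial_{i,l}G_i\le0$. ∎

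### A.5 Proof for Theorem 2

(i) If $\epsilon^2\ge2L\Delta$, then $\|\nabla F(0)\|^2\le2L\Delta\le\epsilon^2$. Otherwise, Lemma 3 shows that failure to stop by time $T$ implies $\mathcal E(S,T)\ge\epsilon^2/6500$. So QVR stops by time $T$. Smoothness gives
$$4L\big(F(x_{k+1})-F(x_k)\big)\le-\|\nabla F(x_k)\|^2-\tfrac12\|v_k\|^2+\|v_k-\nabla F(x_k)\|^2 .$$
Summing over $k$ and using Lemma 2, we get $\mathbb E\|\nabla F(\hat x)\|^2\le4L\Delta/M+\epsilon^2/2\le\epsilon^2$.

(ii) Run QVR with $\delta'=\sqrt{2\Lambda}\,\delta$ in place of $\delta$. Then $\kappa\ge6400$, so $J\le\Lambda$. Each job evaluates the two points needed for $P_J$ by the open level-$J$ task. If $J\ge1$, it also guesses a uniformly random level below $J$ and evaluates the three points of that open task.

Crediting ignores the guess. The contribution of a job credited to level $j<J$ is multiplied by $J\cdot\mathbf 1\{\text{guess}=j\}$, which preserves its conditional mean. Inequality (7) then holds with an extra factor $J$ on the sum and with $y_i=g(x_i;\cdot)$ in that sum. Now $\|y_{i+1}-y_i\|_{\mathcal H}^2\le(L^2+\delta^2)\|x_{i+1}-x_i\|^2$ and $J(L^2+\delta^2)\le\delta'^2$. So Lemma 2 still holds.

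Lemma 3 holds with costs computed using $\delta'$. Computing them with $\delta$ increases them by a factor of at most $\sqrt{2\Lambda}$. The argument for (i) now applies. ∎

### A.6 Proof for Theorem 1

For the upper bound, apply Theorem 2(i) with the crediting computed in advance, so that three points per job suffice. Let $\epsilon^2$ decrease to $6500\,\mathcal E(S,T)$.

*The hard instance.* Fix a partition attaining (1). Let $\gamma^2=c_0\,\mathcal E(S,T)$ and
$$\rho_k=\frac1L+\mathbf 1\{k\ge2\}\frac{\sqrt{n_k}}{\delta},\qquad r_k=C_0\gamma\sum_{i=1}^m2^{-|i-k|}\rho_i ,$$
where $C_0$ and $c_0$ are chosen below. Neighboring $r_k$ differ by a factor of at most two. Moreover $r_k\ge C_0\gamma\rho_k$ and $\sum_kr_k\le3C_0\gamma\cdot\mathrm{cost}$. Take $\Phi$ and $\Xi$ from Lemma 4.

For $R>0$, let $\pi(y)=(1-\chi(\|y\|/(4R)))\,y$ on $\mathbb R^d$. Then $\pi(y)=y$ for $\|y\|\le2R$, and $\|\pi\|\le3R$. Its Jacobian $\pi'$ has norm at most $C$ and is $(C/R)$-Lipschitz. For $U\in\mathbb R^{d\times p}$ with orthonormal columns $u_{k,l}$, define
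$$F(y)=\gamma\,\Phi(U^\top\pi(y))+\frac L4(\|y\|-R)_+^2,\qquad \xi(y;\zeta)=\gamma\,\pi'(y)^\top U\,\Xi(U^\top\pi(y);\zeta).$$
Lemma 4(a) gives the following bounds, in which the $O(1/R)$ terms do not depend on $d$ or $U$:

- the initial gap is at most $6C_0\gamma^2\cdot\mathrm{cost}$;
- the variance is at most $C\gamma^2\cdot\mathrm{load}$;
- the Lipschitz constant of $\nabla F$ is at most $CL/C_0+L/2+O(1/R)$;
- the mean-square Lipschitz constant of $\xi$ is at most $C\delta/C_0+O(1/R)$.

Choose the universal constant $C_0$ large, then the universal constant $c_0$ small, and then $R$ large. Assumption 1 holds for every $U$.

*Quiet points have large gradients.* Suppose $x=U^\top\pi(y)$ is quiet for some stage set. The gradient of the first term of $F$ has norm at most some $\Gamma$ independent of $R$, $d$ and $U$. The gradient of the second term is $\lambda y$, where $\lambda\ge0$ and $\lambda\|y\|=\frac L2(\|y\|-R)_+$.

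If $\lambda\|y\|\ge\Gamma+\gamma$, then $\|\nabla F(y)\|\ge\gamma$. Otherwise, for $R$ large enough, $\|y\|<2R$ and $\lambda\le(\Gamma+\gamma)/R\le\gamma/(2\max_kr_k)$. The coordinates from Lemma 4(c) then satisfy
$$\langle u_{i,l},\nabla F(y)\rangle=\gamma\,\partial_{i,l}\Phi(x)+\lambda x_{i,l}\le-\frac{\gamma}{2\sqrt{N_i}} .$$
In both cases $\|\nabla F(y)\|\ge\gamma/4$.

*The output is quiet.* Fix an algorithm and draw $U$ uniformly at random. Condition on the algorithm's randomness and on all samples. A time $s\in[t_{k-1},t_k)$ belongs to stage $k$, and $T$ belongs to stage $m$.

For $s$ in stage $k$, let $A(s)$ consist of groups $1,\dots,k-1$ and the coordinates $(k,\zeta_i^k)$ of the jobs $i$ contained in $[t_{k-1},s]$. This is a stage-$k$ set, and it does not depend on $U$. For a job $i$ starting in stage $k$, put $A_i=A(s_i)\cup\{(k,\zeta_i^k)\}$. If $e_i\le s$, then $A_i\subseteq A(s)$.

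Consider a modified run in which job $i$ is answered with all columns of $U$ outside $A_i$ replaced by zero. By induction, any point $y$ submitted or output at time $s$ in this run depends only on the columns in $A(s)$. Given these columns, each other column $u$ is uniform on the unit sphere of a subspace of dimension at least $d-p$. Hence
$$\mathbb E\langle u,\pi(y)\rangle^2\le\frac{9R^2}{d-p}.$$
The numbers of points and columns do not depend on $d$. For large $d$, Markov's inequality and a union bound give the following event probability at least $1/2$: every such $U^\top\pi(y)$ is $A(s)$-quiet.

On this event, Lemma 4(b) shows that every modified answer equals the true answer. By induction the two runs coincide, so $\|\nabla F(\hat x)\|\ge\gamma/4$. Averaging, some fixed $U$ has $\mathbb E\|\nabla F(\hat x)\|^2\ge\gamma^2/32$. ∎

### A.7 Proof for Corollary 3

(i) The upper bound is three-point QVR on $S_3$.

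For the lower bound, we simulate any algorithm on $S_{1/2}$. At the start of each half-unit job, submit the points on which that worker is currently working. A completed job of the original algorithm that starts at work level $w$ contains the half-unit job beginning at the multiple of $1/2$ in $(w,w+1/2]$. Pass this answer to the algorithm at its original completion time, and ignore all other answers. Distinct completed jobs receive distinct fresh samples, so the simulation has the correct law. Theorem 1 applies.

(ii) For positive integers $a$ we have $\theta(an)\le a\,\theta(n)$. In $S_\lambda$, an interval of length $\ell$ contains between $\sum_i\lfloor\ell/(2\lambda h_i)\rfloor$ and $\sum_i\lfloor\ell/(\lambda h_i)\rfloor$ jobs. Let $\Psi$ denote the maximum in (5).

Suppose QVR has not stopped by time $T$ on $S_3$, and take the partition from Lemma 3. Since $n_k+1\le50(B+1)$, its $k$th piece has length less than
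$$6\,\theta(n_k+1)\le300\,\theta(\min\{n_k,B\}+1).$$
Summing over the pieces gives $T\le300\,\theta(B+1)+300\,\Psi\cdot\mathrm{cost}$. This proves the upper bound in (5).

For the lower bound, use (i) to fix a universal integer $a$ such that $\mathcal E(S_{1/2},T)\ge a\epsilon^2$ rules out accuracy $\epsilon^2$ by time $T$. Assume $\epsilon^2\le L\Delta/(2a)$. Let $B'=\lfloor\sigma^2/(a\epsilon^2)\rfloor$, so that $B+1\le a(B'+1)$. In $S_{1/2}$, a piece of length $\theta(n+1)/4$ contains at most $n$ jobs.

A single piece with $n=B'$ shows that time $\theta(B+1)/(4a)$ is insufficient.

Next let $n^*$ attain $\Psi$, and put $n=\min\{n^*,B'\}$ and $\rho=1/L+\sqrt n/\delta$. Take $m=1+\lfloor\Delta/(2a\epsilon^2\rho)\rfloor$ pieces of length $\theta(n+1)/4$. The load is at most $B'$, and the cost is at most $1/L+(m-1)\rho\le\Delta/(a\epsilon^2)$. The total length is at least $\Delta\Psi/(8a^2\epsilon^2)$, so this time is also insufficient. This proves (5).

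Finally, (6) follows from (5), the comparison of assumptions in Section 2.1, and $1+\sqrt n\asymp\sqrt{n+1}$. ∎
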